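# What Comes After the Polynomials in Gaussian Regularized Least-Squares

Claude

*Autonomous unpublished manuscript*

## Abstract

Lippert and Rifkin showed that Gaussian regularized least-squares (RLS) on a fixed data set tends to a polynomial fit as the bandwidth $\sigma\to\infty$, with the degree set by the regularization parameter $\lambda$. We ask what the limits are when the sample size $n$ grows too, and we answer completely for inputs on the line. For any input distribution $\mu$, and any relative rates of $n$, $\sigma$ and $\lambda$, the limits of the smoothing kernel are exactly the kernels of the Krein–de Branges chain of $\mu$. This is a one-parameter family of spaces of entire functions that begins with the polynomials. All the limits are polynomial if and only if $\mu$ is determined by its moments. For a density of order $|x|^{-\alpha-1}$, the choice $\sigma=n^\gamma$, $\lambda=e^{-a^2\sigma^2/2}$ gives least-squares over the functions band-limited to $[-a,a]$ when $\gamma<1/(2\alpha+2)$, and this exponent is sharp. Applied at small scales, the main theorem also describes RLS at ordinary bandwidths.

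## 1 Introduction

Let $(x_1,y_1),\dots,(x_n,y_n)$ be examples with real inputs. Gaussian RLS fits them by solving

$$\min_{f\in H_\sigma}\ \frac1n\sum_{m=1}^n (f(x_m)-y_m)^2+\lambda\|f\|_\sigma^2,$$

where $H_\sigma$ is the reproducing kernel Hilbert space of $\exp(-(x-x')^2/2\sigma^2)$. The prediction at a test point is linear in the labels:

$$f(x_0)=\frac1n\sum_{m=1}^n G(x_0,x_m)\,y_m. \tag{1}$$

Lippert and Rifkin [7] call the weights $G(x_0,x_m)/n$ *point affinities*. They prove that if $\lambda=\sigma^{-(2k+1)}$ and $\sigma\to\infty$, these become the weights of polynomial regression of degree $k$. They observe that sweeping $\lambda$ at a very large bandwidth therefore produces one polynomial fit after another.

Now draw more and more inputs from a Cauchy distribution. No nonconstant polynomial is square integrable, so the supply of polynomial fits ends at degree zero. Yet the sweep continues. *What does it produce once the polynomials have run out?*

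Our main result (Theorem 1) is that the sweep traces out the Krein–de Branges chain of the input distribution, an object from the inverse spectral theory of differential equations. The three parameters $n,\sigma,\lambda$ affect the limit only through one number, the value of $G$ at $(\sqrt{-1},\sqrt{-1})$. No assumption on the distribution is needed, and the convergence is uniform over data sets of every size and spread. It follows that polynomials exhaust the limits exactly when the input distribution has a determinate moment problem (Theorem 3). They do so for Gaussian inputs, but not for lognormal inputs, although all moments of the lognormal are finite.

A Taylor expansion of the kernel matrix is not available here, since inputs may lie many bandwidths apart. We use a different property: dividing a function in $H_\sigma$ by one of its linear factors multiplies its norm by $O(1/\sigma)$. This makes the kernels $G$ a normal family, and it forces each limit to satisfy de Branges's axioms. His ordering theorem then identifies the limit.

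Flat limits go back to Driscoll and Fornberg [5] for interpolation, and were extended to other losses in [8]. The closest work is that of Barthelmé, Amblard, Tremblay and Usevich [2], who show that the sweep becomes a polygonal path through the polynomial fits. These results allow any dimension, but they keep the data fixed. Barthelmé and Usevich [3] suggest letting $n$ grow with $\sigma$ as future work, with orthogonal polynomials in view. Band-limited limits are known for Gaussian interpolation on infinite, lattice-like sets [11]. Two ideas below come from the study of universality for orthogonal polynomials: Lubinsky [9] recognized limits of reproducing kernels as de Branges kernels, and Eichinger, Lukić and Simanek [6] combined rescaling with de Branges's uniqueness theorem. Their kernels have the de Branges structure from the start, whereas ours acquire it only in the limit.

## 2 Notation and definitions

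We write $i=\sqrt{-1}$, $f^\#(z)=\overline{f(\bar z)}$, $(s\otimes s)(z,w)=s(z)\overline{s(w)}$ and $\operatorname{sinc}x=(\sin x)/x$. The norm of $L^2(\mu)$ is $\|\cdot\|_\mu$. For kernels, $K\preceq K'$ means that $K'-K$ is positive semidefinite. Unless we say otherwise, functions and kernels converge locally uniformly on $\mathbb C$ or $\mathbb C^2$. Constants $C$ may change from line to line.

Let $\mathcal M_M$ be the set of positive measures on $\mathbb R$ with $\int(1+x^2)^{-1}d\mu\le M$. Every probability measure lies in $\mathcal M_1$. The set $\mathcal M_M$ is sequentially compact for *vague* convergence, which is convergence against continuous functions of compact support.

Put $e_\sigma(z)=e^{-z^2/2\sigma^2}$. The Gaussian kernel factors as $e_\sigma(x)e^{xx'/\sigma^2}e_\sigma(x')$, as in [7]. Hence the complexified space $H_\sigma$ consists of the entire functions [13]

$$f=e_\sigma F,\qquad F(z)=\sum_{k\ge0}c_kz^k,\qquad \|f\|_\sigma^2=\sum_{k\ge0}k!\,\sigma^{2k}|c_k|^2<\infty. \tag{2}$$

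Equivalently, if $\pi_\sigma$ is the normal law with mean $0$ and variance $\sigma^{-2}$,

$$f(z)=\int e^{i\omega z}\varphi(\omega)\,d\pi_\sigma(\omega),\qquad \|f\|_\sigma=\|\varphi\|_{\pi_\sigma}. \tag{3}$$

**Definition 1 (affinity kernel and level).** Given $\mu\in\mathcal M_M$ and $\sigma,\lambda>0$, equip $H_\sigma\cap L^2(\mu)$ with the norm

$$\|f\|_*^2=\|f\|_\mu^2+\lambda\|f\|_\sigma^2 .$$

The reproducing kernel $G$ of this Hilbert space is the *affinity kernel*. The *level* of a kernel $K$ is $K(i,i)$.

The minimizer of $\|f-r\|_\mu^2+\lambda\|f\|_\sigma^2$ satisfies $\langle f,g\rangle_*=\langle r,g\rangle_\mu$ for all $g$, and so $f(z)=\int G(z,x)r(x)\,d\mu(x)$. The same computation for the empirical measure $\mu_n=\frac1n\sum_m\delta_{x_m}$ gives (1). We will often use

$$G(w,w)=\sup_{f\ne0}|f(w)|^2/\|f\|_*^2. \tag{4}$$

**Lemma 1.** *For fixed $\mu$ and $\sigma$, $G(w,w)$ is nonincreasing in $\lambda$, and the level takes every value in $(0,\infty)$.*

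*Proof.* By (4), $G(w,w)$ is nonincreasing and $\lambda G(w,w)$ is nondecreasing and bounded. So the level is continuous and tends to $0$ as $\lambda\to\infty$. The function $e^{-ibz}e_\sigma(z)\in H_\sigma$ has $\mu$-norm independent of $b>0$, and modulus at least $e^b$ at $i$. So the level tends to $\infty$ as $\lambda\to0$. □

**Definition 2.** A *$\mu$-space* is a Hilbert space $B$ of entire functions, with continuous point evaluations, such that every $f\in B$ satisfies:

- (a) $f^\#\in B$, with the same norm;
- (b) $(f(z)-f(w))/(z-w)\in B$ for all $w\in\mathbb C$;
- (c) $\|f\|_\mu\le\|f\|_B$, with equality if $zf\in B$.

This definition makes no reference to the Gaussian kernel.

## 3 Orthogonal polynomials and their continuation

Let $\mu$ be a probability measure, and let $p_0,p_1,\dots$ be its orthonormal polynomials, as far as they exist. For $0<\theta\le1$, the kernel

$$\sum_{l<k}p_l\otimes p_l+\theta\,p_k\otimes p_k \tag{5}$$

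defines a $\mu$-space. Indeed, its members are the polynomials of degree at most $k$, and its norm dominates $\|\cdot\|_\mu$, with equality in degrees below $k$. If $\mu$ is supported on exactly $k$ points, we also get a $\mu$-space by letting $p_k$ be the monic polynomial vanishing at those points and allowing any $\theta>0$.

We now show that all $\mu$-spaces lie on a single path. A *de Branges space* is a nonzero Hilbert space of entire functions with continuous point evaluations that satisfies (a) and has the following property. Whenever a member $f$ has a nonreal zero $w$, the function $f(z)(z-\bar w)/(z-w)$ is a member of the same norm. A function has *bounded type* if it is a quotient of bounded analytic functions in the upper half-plane. We use two facts from [4]; see also [10].

- **Bounded type** [4, Theorems 23 and 25]. The members of a de Branges space satisfying (b) have bounded type.
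- **Ordering** [4, Theorems 23 and 35]. Suppose that two de Branges spaces are contained isometrically in the same $L^2(\mu)$, that their members have bounded type, and that in neither space do all members share a real zero. Then one space contains the other.

The next lemma is classical in substance. We derive the form we need.

**Lemma 2.** *Let $\mu\in\mathcal M_M$. The kernels of any two $\mu$-spaces are comparable under $\preceq$, and they coincide if their levels agree.*

*Proof.* Let $B$ be a $\mu$-space with kernel $K$ and level $t$. By (b), zeros can be divided out, so the members of a nonzero $B$ have no common zero. In particular, $t=0$ only if $B=\{0\}$.

*Step 1: the kernel is determined by $K(\cdot,i)$.* Let $B_0$ be the closure of $\{g\in B:zg\in B\}$. The form $\langle f,g\rangle_B-\langle f,g\rangle_\mu$ is nonnegative and vanishes on $B_0$. By Cauchy–Schwarz,

$$\langle f,g\rangle_B=\langle f,g\rangle_\mu\qquad(f\in B,\ g\in B_0). \tag{6}$$

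If $f\in B$ and $f(w)=0$, then $g=f/(z-w)$ lies in $B_0$, since $zg=f+wg$. The function $f+(w-\bar w)g=f\cdot(z-\bar w)/(z-w)$ has the same modulus as $f$ on $\mathbb R$, so by (6) it has the same norm in $B$. Thus a nonzero $B$ is a de Branges space.

Multiplication by $(z+i)/(z-i)$ therefore maps $\{f:f(i)=0\}$ unitarily onto $\{f:f(-i)=0\}$. Comparing the kernels of these two subspaces gives

$$K(z,w)=\frac{E(z)\overline{E(w)}-E^\#(z)\overline{E^\#(w)}}{2i(\bar w-z)},\qquad E(z)=\frac{(z+i)K(z,i)}{\sqrt t}. \tag{7}$$

If $K\preceq K'$ and the levels agree, then $(K'-K)(\cdot,i)=0$, and (7) gives $K=K'$. It remains to prove comparability.

*Step 2: the structure of one space.* Call a Hilbert space of entire functions with continuous point evaluations *exact* if its norm is $\|\cdot\|_\mu$, its members have bounded type, and it is closed under $\#$ and under dividing out zeros. By the ordering theorem, the exact spaces are totally ordered by inclusion. By Step 1, $B_0$ is exact.

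Suppose $s\in B$ is orthogonal to $B_0$ and $s(i)=0$. With $g=s/(z-i)\in B_0$, (6) gives $\int(x-i)|g|^2d\mu=0$. Taking imaginary parts shows $g=0$. So $B_0$ has codimension at most one, and $K=K_0+s\otimes s$, where $K_0$ is the kernel of $B_0$ and $s$ is zero or a unit vector orthogonal to $B_0$. If $s\ne0$ there are two alternatives.

(A) $\|s\|_\mu>0$. Then $B$ with the norm $\|\cdot\|_\mu$ is an exact space $B^+$. It contains $B_0$ with codimension one, its kernel satisfies $K\preceq K^+$, and $s$ spans $B^+\ominus B_0$ by (6).

(B) $\|s\|_\mu=0$. We claim that $B_0$ is then the largest exact space and determines $s$ up to a scalar. The support of $\mu$ consists of zeros of $s$, so it is discrete. For $x$ in the support, $s/(z-x)$ is a nonzero member of $B_0$, and in $L^2(\mu)$ it is a multiple of the indicator of $\{x\}$. Hence $B_0$ maps onto $L^2(\mu)$, and the claim follows if $\mu\neq0$. If $\mu=0$, the only exact space is $\{0\}$, so $B=\mathbb Cs$, and (b) forces $s$ to be constant.

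*Step 3: two spaces.* Take a second $\mu$-space $B'$, and assume without loss of generality that $B_0\subset B_0'$. If $s=0$, then $K\preceq K_0'\preceq K'$. So let $s\ne0$.

If $B_0\ne B_0'$, then (A) holds, and the ordering gives $B^+\subset B_0'$. Hence $K\preceq K^+\preceq K_0'\preceq K'$.

If $B_0=B_0'$, then either $s'=0$, or the same alternative holds for both spaces. Under (A) the ordering gives $B^+=B'^+$. In every case $s'$ is a multiple of $s$, so the kernels are comparable. □

This ordered family is the *Krein–de Branges chain* of $\mu$.

## 4 The limit $\sigma\to\infty$

The main theorem rests on three lemmas. The first concerns division. For $f=e_\sigma F$, define

$$(Q_wf)(z)=e_\sigma(z)\frac{F(z)-F(w)}{z-w}=\frac{f(z)-F(w)e_\sigma(z)}{z-w}. \tag{8}$$

**Lemma 3.** *If $|w|\le\sigma/2$, then $\|Q_wf\|_\sigma\le(2/\sigma)\|f\|_\sigma$. If also $\tau=\operatorname{Im}w>0$, then*

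$$\|Q_wf\|_*\le\tau^{-1}\|f\|_*+|F(w)|\,\|(x-w)^{-1}\|_\mu. \tag{9}$$

*Proof.* The operator $Q_0$ shifts the coefficients in (2), so its norm is at most $1/\sigma$. The first claim follows from $Q_w=\sum_{k\ge0}w^kQ_0^{k+1}$. For the second, use (8), $|x-w|\ge\tau$ and $|e_\sigma(x)|\le1$ in the $L^2(\mu)$ part of the norm, and use $2/\sigma\le1/\tau$ in the penalty. □

The second lemma is the main estimate. It says that the level controls the kernel on any fixed disc, however small $\lambda$ is and however the inputs are placed.

**Lemma 4.** *Let $M,T>0$ and $R\ge1$. There is a constant $C=C(M,T,R)$ such that if $\mu\in\mathcal M_M$, $\sigma\ge12R$ and $G(i,i)\le T$, then $G(w,w)\le C$ for $|w|\le R$.*

*Proof.* By Lemma 1 we may decrease $\lambda$ until $G(i,i)=T$. Let $\ell_w$ be the functional $f\mapsto F(w)$, and let

$$\Phi(w)=\|\ell_w\|=G(w,w)^{1/2}/|e_\sigma(w)|$$

be its norm with respect to $\|\cdot\|_*$. The map $w\mapsto\ell_w$ is holomorphic, and it never vanishes because $\ell_w(e_\sigma)=1$. So $u=\log\Phi$ is smooth and subharmonic on $\mathbb C$. Also $u(\bar w)=u(w)$. Since $|e_\sigma|$ is bounded above and below on $|w|\le6R$, we have $|u(i)|\le C$, and it suffices to bound $u$ from above on $|w|\le R$.

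Write $w=\xi+i\tau$ and work in the half-disc $\Omega=\{|w|<6R,\ \tau>0\}$. There $\|(x-w)^{-1}\|_\mu\le C/\tau$. By (8), the derivative of $\ell_w$ is $\ell_w'=\ell_w\circ Q_w$.

*A lower bound.* From (9), $|\nabla\Phi|\le\|\ell_w'\|\le\Phi(1+C\Phi)/\tau$. Equivalently,

$$|\nabla\log(\Phi^{-1}+C)|\le1/\tau .$$

Integrate along the hyperbolic geodesic from $i$ to $w$. It stays in $\Omega$ and has hyperbolic length at most $\log(1/\tau)+C$. This gives

$$u\ge\log\tau-C\quad\text{in }\Omega. \tag{10}$$

*A bound on the Laplacian.* On $\ker\ell_w$ the last term of (9) is absent. Therefore

$$\Delta u=2\,\frac{\|\ell_w\|^2\|\ell_w'\|^2-|\langle\ell_w',\ell_w\rangle|^2}{\|\ell_w\|^4}=2\,\frac{\big\|\ell_w'|_{\ker\ell_w}\big\|^2}{\|\ell_w\|^2}\le\frac2{\tau^2}.$$

Thus $v=u+2\log\tau$ is superharmonic in $\Omega$. By (10), $v\ge3\log\tau-C_0$ for some constant $C_0>0$.

*Crossing the real axis.* For $0<\eta\le1/2$, the function $v_\eta=v-3\log\eta+C_0$ is nonnegative and superharmonic on the closure of

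$$\Omega_\eta=\{|w-i\eta|<5R,\ \tau>\eta\},$$

and $v_\eta(i)\le C\log(1/\eta)$. The harmonic measure of $\Omega_\eta$ seen from $i$ has density bounded below on the segment $[-2R,2R]+i\eta$, uniformly in $\eta$. On that segment $u^+\le v_\eta$. Hence

$$\int_{-2R}^{2R}u^+(\xi+i\eta)\,d\xi\le Cv_\eta(i)\le C\log(1/\eta),$$

which is integrable over $0<\eta\le 1/2$.

The remaining set $\{|w|\le2R,\ \tau\ge1/2\}$ is compact in $\Omega_{1/4}$. On it $u^+\le v_{1/4}+C$, and the integral of the nonnegative superharmonic function $v_{1/4}$ over it is at most $Cv_{1/4}(i)$.

By symmetry, the area integral of $u^+$ over $|w|\le2R$ is at most $C$. The sub-mean-value inequality for $u$ finishes the proof. □

The third lemma is a standard fact about reproducing kernels.

**Lemma 5.** *Let affinity kernels $G_j$, with norms $\|\cdot\|_j$, converge to $K$. Let $B$ be the space with kernel $K$.*

*(i) If $f_j\to f$ pointwise and $A=\liminf\|f_j\|_j<\infty$, then $f\in B$ and $\|f\|_B\le A$.*

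*(ii) For each $f\in B$ there are $f_j\to f$ with $\|f_j\|_j\to\|f\|_B$. If $f(i)=0$ and $K(i,i)>0$, we can arrange that $f_j(i)=0$.*

*Proof.* For (i), take limits in $f_j\otimes f_j\preceq\|f_j\|_j^2\,G_j$. For (ii), if $f=\sum c_lK(\cdot,w_l)$ is a finite sum, take $f_j=\sum c_lG_j(\cdot,w_l)$. Such sums are dense in $B$, and a diagonal argument handles general $f$. For the last claim, subtract $f_j(i)G_j(\cdot,i)/G_j(i,i)$, whose norm tends to zero. □

**Theorem 1.** *For each $\mu\in\mathcal M_M$ and $t\ge0$ there is exactly one $\mu$-space of level $t$. Denote its kernel by $K_t^\mu$.*

*(i) Let $\mu_j\in\mathcal M_M$ tend vaguely to $\mu$, let $\sigma_j\to\infty$, and let $\lambda_j>0$ be arbitrary. If $G_j(i,i)\to t<\infty$, then*

$$G_j\longrightarrow K_t^\mu .$$

*(ii) For all $M,T,R$,*

$$\lim_{\sigma\to\infty}\ \sup\ \big|G(z,w)-K^\mu_{G(i,i)}(z,w)\big|=0,$$

*where the supremum is over $|z|,|w|\le R$, all $\mu\in\mathcal M_M$, and all $\lambda$ with $G(i,i)\le T$.*

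By Lemma 1, any limiting level can be reached along any prescribed $\mu_j$ and $\sigma_j$. So the limits of affinity kernels are precisely the kernels $K_t^\mu$.

*Proof.* Consider a sequence as in (i). By Lemma 4, the inequality $|G_j(z,w)|^2\le G_j(z,z)G_j(w,w)$ and Montel's theorem, every subsequence has a further subsequence converging to a kernel $K$ of level $t$. We show that its space $B$ is a $\mu$-space. Fix $f\in B$, and take $f_j\to f$ from Lemma 5(ii).

Applying Lemma 5(i) to $f_j^\#$ gives (a). Vague convergence gives

$$\|f\|_\mu\le\liminf\|f_j\|_{\mu_j}\le\|f\|_B,$$

which is the inequality in (c).

For (b), fix $w\in\mathbb C$. Since $e_{\sigma_j}\to1$, we have $Q_wf_j\to(f-f(w))/(z-w)$. By Lemma 3,

$$\lambda_j\|Q_wf_j\|_{\sigma_j}^2\le4\sigma_j^{-2}\|f_j\|_j^2\longrightarrow0. \tag{11}$$

The functions $Q_wf_j$ are uniformly bounded where $|x-w|\le1$. Elsewhere on $\mathbb R$, (8) bounds them by $(|f_j(x)|+C)/|x-w|$. So $\|Q_wf_j\|_{\mu_j}$ is bounded, and Lemma 5(i) gives (b).

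If $t=0$, all members of $B$ vanish at $i$, so (b) forces $B=\{0\}$. Otherwise suppose that $g$ and $zg$ lie in $B$. Take $f=(z-i)g$ and arrange that $f_j(i)=0$. Then $g_j=Q_if_j=f_j/(z-i)$ tends to $g$, and

$$\int_{|x|>A}|g_j|^2\,d\mu_j\le A^{-2}\|f_j\|_j^2\qquad\text{for all }A>0 .$$

No mass escapes to infinity, so $\|g_j\|_{\mu_j}\to\|g\|_\mu$. With (11), Lemma 5(i) gives $\|g\|_B\le\|g\|_\mu$. This completes (c).

By Lemma 2 all subsequential limits coincide, which proves (i). Taking $\mu_j=\mu$ and using Lemma 1 shows that every level occurs.

If (ii) failed, there would be offending triples $(\mu_j,\sigma_j,\lambda_j)$ with $\sigma_j\to\infty$. Passing to a subsequence, $\mu_j\to\mu$ vaguely and the levels $t_j$ tend to some $t$. Apply (i) to each fixed measure $\mu_j$. This gives an affinity kernel $G_j'$ for $\mu_j$, of level $t_j$ and bandwidth at least $j$, that is within $1/j$ of $K_{t_j}^{\mu_j}$ for $|z|,|w|\le R$. By (i) again, both $G_j$ and $G_j'$ tend to $K_t^\mu$, a contradiction. □

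## 5 The fitted function

We now pass from kernels to predictions. For a sample of size $n$, let $G_n$ be the affinity kernel of $(\mu_n,\sigma_n,\lambda_n)$ and let $t_n$ be its level.

**Theorem 2.** *Let the pairs $(x_m,y_m)$ be i.i.d., with input law $\mu$, $\mathbb Ey^2<\infty$, and regression function $r(x)=\mathbb E[y\mid x]$.*

*(i) Almost surely, for every choice of $\sigma_n\to\infty$ and $\lambda_n$ with $t_n\to t<\infty$, the RLS solution tends to*

$$f_\infty(z)=\int K_t^\mu(z,x)\,r(x)\,d\mu(x).$$

*(ii) For the population problem with measure $\mu$, if $\sigma_j\to\infty$ and the level tends to $\infty$, the RLS solution tends to $r$ in $L^2(\mu)$.*

When the space of level $t$ carries the norm $\|\cdot\|_\mu$, the function $f_\infty$ is the least-squares approximation to $r$ from that space.

*Proof.* (i) Almost surely the empirical law of $(x,y)$ converges weakly, together with the second moment of $y$. By Lemma 4,

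$$\frac1n\sum_m|G_n(z,x_m)|^2\le G_n(z,z)\le C$$

locally uniformly in $z$. By Cauchy–Schwarz, the terms of (1) with $|x_m|+|y_m|>A$ contribute an amount that is uniformly small for large $A$. After a continuous cutoff, the other terms converge by Theorem 1. The solutions are locally bounded, so the convergence is locally uniform.

(ii) Fix a nonreal $w$. After an affine change of variable, Lemma 4 holds with $w$ in place of $i$. Hence $G_j(w,w)\to\infty$, and $f_j=G_j(\cdot,w)/G_j(w,w)$ satisfies $f_j(w)=1$ and $\|f_j\|_j\to0$. By (8) and (11), $-Q_wf_j\to(x-w)^{-1}$ in $L^2(\mu)$, with penalty tending to zero.

So the optimal RLS objective tends to zero for the target $(x-w)^{-1}$, and the claim holds for that target. These targets span a dense subspace of $L^2(\mu)$. The map from target to solution is a linear contraction, so the claim holds for every $r$. □

**Theorem 3.** *For a probability measure $\mu$, all the limit kernels $K_t^\mu$ are polynomials if and only if $\mu$ has finite moments of all orders and is determined by them. More precisely, let $\mu$ have infinite support, and put*

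$$t_*=\sum_k|p_k(i)|^2,$$

*summing over the orthonormal polynomials that exist. Then $K_t^\mu$ has the form (5) for $0<t<t_*$, and it is not a polynomial for $t>t_*$.*

*Proof.* If $\mu$ has finite support, it is determined by its moments, and the polynomial $\mu$-spaces of Section 3 attain every positive level.

If the support is infinite, the kernels (5) attain every level in $(0,t_*)$, so by uniqueness they are the $K_t^\mu$. Conversely, if $K_t^\mu$ is a polynomial, then its space $B$ consists of polynomials in $L^2(\mu)$. These satisfy $|f(i)|^2\le t_*\|f\|_\mu^2\le t_*\|f\|_B^2$, so $t\le t_*$.

If some moment is infinite, $t_*$ is a finite sum. If all moments are finite, Hamburger's criterion [1, Chapter 2] states that $\mu$ is determined by them if and only if $t_*=\infty$. □

Power laws for $\lambda$, as used in [2, 7], never reach the rest of the chain. If $\lambda\ge\sigma^{-p}$ and $\|f\|_*\le C$, then (2) gives $|c_k|\le C\sigma^{p/2-k}$, so every limit function has degree at most $p/2$.

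## 6 Two explicit cases

### 6.1 Heavy-tailed inputs

Suppose $\mu$ has a density lying between two positive multiples of $(1+|x|)^{-\alpha-1}$, where $\alpha>0$. Student distributions are examples. Let $\mathcal B_a$ be the space of entire functions of exponential type at most $a$ that lie in $L^2(\mu)$, with the norm $\|\cdot\|_\mu$.

Fix an integer $N\ge(\alpha+1)/2$. For $f\in\mathcal B_a$ and real $\xi$, the function $f(z)\operatorname{sinc}^N(z-\xi)$ has type at most $a+N$, and its $L^2(dx)$ norm is at most $C(1+|\xi|)^N\|f\|_\mu$. The Paley–Wiener theorem bounds $|f(\xi)|$ by a multiple of this norm. The Phragmén–Lindelöf principle then gives

$$|f(z)|\le C(1+|z|)^Ne^{a|\operatorname{Im}z|}\|f\|_\mu .$$

So $\mathcal B_a$ is complete, and it is a $\mu$-space. Let $t(a)$ be its level.

**Theorem 4.** *Draw the inputs independently from $\mu$. Let $a,\gamma>0$, and set*

$$\sigma_n=n^\gamma,\qquad\lambda_n=e^{-a^2\sigma_n^2/2}.$$

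*If $\gamma<1/(2\alpha+2)$, then almost surely $G_n$ tends to the kernel of $\mathcal B_a$. In the setting of Theorem 2, RLS therefore tends to the least-squares fit to $r$ from $\mathcal B_a$. If $\gamma>1/(2\alpha+2)$, then almost surely $t_n\to\infty$.*

*Proof.* For the first claim it suffices, by Theorem 1, to show that $t_n\to t(a)$.

*Lower bound.* Let $g\in L^2(dx)$ have spectrum in $[-b,b]$, where $b<a$. By (3), $\|g\|_{\sigma_n}^2\le Ce^{b^2\sigma_n^2/2}$, so the penalty on $g$ tends to zero. By (4), $\liminf t_n\ge|g(i)|^2/\|g\|_\mu^2$.

Such functions $g$ are dense in $\mathcal B_a$. To approximate $f$, take $f(\theta z)\operatorname{sinc}^N(\epsilon z)$, and let $\epsilon\to0$ and then $\theta\uparrow1$. The second limit holds in $L^2(\mu)$ because dilations with $1/2\le\theta\le1$ are uniformly bounded there. Hence $\liminf t_n\ge t(a)$.

*Upper bound.* Choose $\beta$ with $2\gamma<\beta<1/(\alpha+1)$, and put $R=n^\beta$. Cover $[-R,R]$ by consecutive intervals $I$ of length $\delta=1/(2a+2N+4)$. Each has $n\mu(I)\ge n^{1-\beta(\alpha+1)}/C$. By Chernoff's bound and Borel–Cantelli, almost surely $\mu_n(I)\ge\mu(I)/2$ for all these intervals once $n$ is large.

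Suppose $\limsup t_n>t(a)$. Pass to a subsequence and increase $\lambda_n$ so that the level equals a fixed $t>t(a)$. We show that the limit space $B$ is contained in $\mathcal B_a$. By (c) the inclusion is contractive, which gives the contradiction $t\le t(a)$.

Take $f\in B$ and $f_n\to f$ from Lemma 5(ii), so that $\|f_n\|_{\sigma_n}\le Ce^{a^2\sigma_n^2/4}$. Fix $b\in(a,a+1)$, and let $g_n$ be the part of the integral (3) for $f_n$ over $|\omega|\le b$. By Cauchy–Schwarz and the Gaussian tail bound, $f_n-g_n\to0$ uniformly on horizontal strips. Therefore

$$g_n\to f,\qquad \|g_n\|_{\mu_n}\le C,\qquad \sup_{\mathbb R}|g_n|\le Ce^{a^2\sigma_n^2/4}. \tag{12}$$

In particular, each interval $I$ contains an input $x$ at which $|g_n(x)|\le C(1+|x|)^N$.

We extend this bound between the inputs. Let $|\xi|\le R/2$ and $L=\lfloor R/2e\rfloor$, and define

$$\psi(z)=g_n(z)\operatorname{sinc}^N(z-\xi)\operatorname{sinc}^L\!\big((z-\xi)/L\big),\qquad S=\sup_{\mathbb R}|\psi| .$$

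The type of $\psi$ is at most $b+N+1\le1/(2\delta)$. At the inputs just chosen, $|\psi|\le C(1+|\xi|)^N$. Bernstein's inequality then gives $|\psi|\le C(1+|\xi|)^N+S/2$ on $[-R,R]$. Outside that interval, $|\psi|\le Ce^{a^2\sigma_n^2/4-L}\le1$ for large $n$. Hence

$$|g_n(\xi)|\le S\le C(1+|\xi|)^N\qquad(|\xi|\le R/2).$$

The function $e^{ibz}g_n(z)$ is bounded in the upper half-plane, so its log-modulus is at most the Poisson integral of its boundary values. Using the last bound on $[-R/2,R/2]$ and (12) elsewhere, we get, for fixed $z$ with $\operatorname{Im}z>0$,

$$\log|g_n(z)|\le b\operatorname{Im}z+\log\big(C|z+i|^N\big)+O(\sigma_n^2/R).$$

The error term tends to zero, and the lower half-plane is symmetric. So $f$ has type at most $b$. Letting $b\downarrow a$ gives $f\in\mathcal B_a$.

*Sharpness.* Now let $\gamma>1/(2\alpha+2)$, put $R=n^{1/(\alpha+1)}$, and fix any $b>0$. By Chernoff's bound, almost surely only $O(R)$ inputs lie outside $[-R,R]$. Let $P$ be the Taylor polynomial of $e^{-ibz}$ of degree $\lceil e^2bR\rceil$, whose error on $|z|\le R$ tends to zero. Put $f=e_{\sigma_n}F$, where

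$$F(z)=P(z)\prod_{|x_m|>R}(1-z^2/x_m^2).$$

Then $|f|\le1+o(1)$ at every input. Since $\sum_{|x_m|>R}x_m^{-2}=O(1/R)$, we have $f(i)\to e^b$, and the absolute values of the coefficients of $F$ have a bounded sum. The degree of $F$ is $O(R)$, so (2) gives

$$\log\|f\|_{\sigma_n}^2\le CR\log n=o(\sigma_n^2).$$

The penalty on $f$ tends to zero, and (4) gives $\liminf t_n\ge e^{2b}$. Since $b$ was arbitrary, $t_n\to\infty$. □

For the Cauchy law $dx/\pi(1+x^2)$ the whole chain is explicit. Poisson's formula gives $\int f(x)e^{iax}d\mu=e^{-a}f(i)$ for $f\in\mathcal B_a$, so $K(z,i)=e^{a-iaz}$ and $t(a)=e^{2a}$. By (7), for real $x$ and $x'$,

$$K^\mu_{t(a)}(x,x')=\cos a(x-x')+(1+xx')\,\frac{\sin a(x-x')}{x-x'} .$$

For $t\le1$ the kernel is the constant $t$. So the sweep first builds up the constant fit, and then opens a frequency band of continuously increasing width. The threshold in Theorem 4 is $\sigma=n^{1/4}$.

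### 6.2 Ordinary bandwidths

Any bandwidth looks infinite at a small enough scale, so Theorem 1 also applies when $\sigma$ is fixed or shrinking. Sollich and Williams [12] found a sinc approximation to the RLS weights in a continuum limit with uniform input density, and discussed approximations for other densities. We obtain a sinc law for finite samples from a condition at a single point, together with its boundary form. The interior statement is the RLS counterpart of the theorem for orthogonal polynomials in [6].

**Theorem 5.** *Draw the inputs independently from $\mu$. Suppose that, as $s\downarrow0$,*

$$\mu([x_0,x_0+s])/s\to\rho\in(0,\infty),\qquad\mu([x_0-s,x_0])/s\to\rho_-\in\{\rho,0\}.$$

*Put $h=1/(\rho\,G_n(x_0,x_0))$, and assume that $h\to0$, $nh\to\infty$ and $h/\sigma_n\to0$ in probability. Then, in probability,*

$$\rho h\,G_n(x_0+hz,x_0+hw)\longrightarrow\begin{cases}\operatorname{sinc}\big(\pi(z-\bar w)\big),&\rho_-=\rho,\\[3pt] \displaystyle\int_0^1J_0(2\sqrt{uz})\,J_0(2\sqrt{u\bar w})\,du,&\rho_-=0.\end{cases}$$

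*The assumptions on $h$ hold for deterministic parameters with $\sigma_n$ bounded, $\lambda_n/\sigma_n\to0$ and $n\lambda_n\to\infty$.*

*Proof.* The left side is the affinity kernel $\tilde G_n$ for the measure $\nu_n(A)=\mu_n(x_0+hA)/(\rho h)$, the bandwidth $\sigma_n/h\to\infty$, and the parameter $\lambda_n/(\rho h)$. It satisfies $\tilde G_n(0,0)=1$.

Choose deterministic $s_n$ with $ns_n\to\infty$ and $s_n/h\to0$ in probability. Let $I_s$ be either interval of length $s$ with endpoint $x_0$. Since $\mu(I_s)\le Cs$ for all $s$, Chebyshev's inequality gives

$$\Pr\big(|\mu_n(I_s)-\mu(I_s)|>\epsilon s\big)\le C/(\epsilon^2ns).$$

Sum over $s=s_n(1+\epsilon)^k$, $k\ge0$, and use monotonicity between these values. It follows that $\nu_n$ lies in a fixed $\mathcal M_M$ with probability tending to one, and that $\nu_n\to\nu$ vaguely in probability. Here $\nu$ is Lebesgue measure on $\mathbb R$ or on $(0,\infty)$, according to the case. By passing to subsequences we may argue along almost every sample path.

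For $a>0$, the Paley–Wiener theorems for the Fourier and Hankel transforms provide $\nu$-spaces with kernels

$$a\operatorname{sinc}\big(\pi a(z-\bar w)\big)\qquad\text{and}\qquad\int_0^aJ_0(2\sqrt{uz})\,J_0(2\sqrt{u\bar w})\,du .$$

They consist of the entire $f\in L^2(\nu)$ for which, respectively, $f(z)$ has type at most $\pi a$, or $f(z^2)$ has type at most $2\sqrt a$. Their levels fill $(0,\infty)$, so they are all the nonzero $\nu$-spaces. In both cases $K(0,0)=a$.

The levels of $\tilde G_n$ are bounded. Otherwise, along a subsequence, we could increase $\lambda_n$ to obtain the limit with $a=2$, although increasing $\lambda_n$ cannot raise $\tilde G_n(0,0)=1$. By Theorem 1, every subsequence now has a further subsequence converging to some $K_t^\nu$. The value at $(0,0)$ forces $a=1$.

For the last assertion, $G_n(x_0,x_0)\le1/\lambda_n$ gives $nh\to\infty$. Next use $\operatorname{sinc}((x-x_0)/\epsilon\sigma_n)$ in (4). Its norm in $H_{\sigma_n}$ depends only on $\epsilon$, so

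$$\mathbb E[\rho h]\le C\epsilon\sigma_n+C_\epsilon\lambda_n .$$

Hence $h/\sigma_n\to0$ and $h\to0$ in probability. □

## 7 Discussion

For a finite data set the chain is polynomial at every level. Theorem 1(ii) therefore makes the one-dimensional conclusion of [2, 7] uniform over all data sets, provided the sweep is indexed by the level instead of the exponent of $\lambda$. This is consistent with Theorem 4, because the degree that corresponds to a level beyond $t_*$ diverges with $n$. On heavy-tailed samples, the polynomial kernels of those degrees are themselves close to band-limited ones.

Several questions remain. Theorem 1(ii) is proved by compactness and gives no rate in $\sigma$. Theorem 4 leaves out the critical exponent. For lognormal inputs we know that non-polynomial limits occur, but we have no explicit $\lambda$ that produces them. Finally, our proofs are one-dimensional, since both division by a linear factor and the ordering theorem are special to one variable. We do not know whether a single parameter still indexes the limits in higher dimensions.
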